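\documentclass{article}
\usepackage[letterpaper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\kl}{kl}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\alg}{\texttt{FORE-Q}}

\title{On the Exact Failure Exponents\\ of Multidimensional Adaptive Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

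\begin{document}
\maketitle

\begin{abstract}
An adaptive test chooses its questions from noisy estimates, and it fails when those estimates mislead it.
Because of this feedback, optimal fixed-budget error exponents are rarely known exactly.
We show that in estimation problems the feedback can be made to cost nothing.
For an ability vector of any dimension, any continuous binary response model, and any loss that is convex in the reported estimate, the optimal large-deviation performance equals that of a clairvoyant designer who is told the empirical response frequencies before the test starts.
Our algorithm runs a Robbins--Monro forecast, acts as the clairvoyant would at that forecast, and averages its answers.
In the multidimensional logistic model with adjustable difficulty, it attains the exact failure exponent for every error margin and every norm.
This exponent has a closed form, is the same under a fixed budget and under fixed confidence, and is not determined by Fisher information.
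For any finite logistic item bank and all sufficiently small exponents, the algorithm certifies the smallest possible margin at almost every ability.
For general smooth models, E-optimality is the correct design criterion to leading order.
\end{abstract}

\section{Introduction}\label{sec:intro}

Computerized tests and preference-learning systems estimate an unknown parameter from a limited number of binary answers, choosing each question in light of the earlier ones.
A natural measure of their reliability is the probability that the final estimate misses the truth by more than a margin $\epsilon$.
This probability decays exponentially in the number $T$ of questions, and one would like to know the best exponent and a test that attains it.

\citet{kim2025} studied this problem for a scalar ability and a response probability of the form $f(\theta-x)$.
They showed that tracking the question of largest Fisher information $I_*$ gives the exponent $I_*\epsilon^2/2+o(\epsilon^2)$.
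They named the main obstacle \emph{estimate-query endogeneity}: on the rare histories that cause failure, the questions are themselves chosen from wrong estimates.
They asked what happens for a general multivariate model $f(\theta,x)$, and whether D- or E-optimality should then guide the choice of questions.

The same obstacle appears in fixed-budget best-arm identification and active hypothesis testing.
The standard performance limit there is that of a \emph{clairvoyant}, who is told the final empirical frequencies and then chooses an allocation \citep{komiyama2022}.
A real algorithm must allocate first.
The available general descriptions of what it can achieve involve a limit of multistage games or a Hamilton--Jacobi--Isaacs equation \citep{komiyama2022,vijayan2025}.

We show that for estimation an adaptive algorithm can match the clairvoyant exactly.
Our contributions are the following.
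\begin{enumerate}
\item \emph{Endogeneity has no cost for convex losses.}
For every continuous response model and every loss $\ell(c,\theta)$ that is convex in the report $c$,
\begin{equation}\label{eq:main}
\lim_{T\to\infty}\inf_\pi\sup_\theta\frac1T\log\E^\pi_\theta\, e^{T\ell(\hat c_T,\theta)}
=\sup_q\inf_{w,c}\max_\theta\Big[\ell(c,\theta)-\sum_x w(x)\kl\big(q(x),f(\theta,x)\big)\Big].
\end{equation}
Here $q$ ranges over response frequencies and $w$ over designs (Theorems~\ref{thm:gen-limit} and~\ref{thm:gen-perf}).
In particular, we characterize all instance-dependent failure exponents that are convex in the margin and attainable by a single test.

\item \emph{The exact exponent at every margin.}
Suppose $f(\theta,x)$ is logistic in $\ip a\theta-b$, where $a$ lies in a compact set $\A$ and $b$ is adjustable.
For every dimension, norm and margin, the optimal exponent of $\PP_\theta(\|\hat\theta_T-\theta\|>\epsilon)$ is
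\begin{equation}\label{eq:Gamma}
\Gamma(\epsilon)\coloneqq\sup_{w}\Gamma_w(\epsilon),\qquad
\Gamma_w(\epsilon)\coloneqq\min_{\|v\|=\epsilon}\sum_{a\in\A}w(a)\log\cosh\frac{\ip av}{2},
\end{equation}
where $w$ ranges over designs on $\A$.
Sequential stopping cannot improve it (Theorems~\ref{thm:log-limit} and~\ref{thm:log-perf}).

\item \emph{Exact instance optimality for finite item banks.}
With a finite logistic bank, the best design depends on the unknown ability and may be discontinuous in it.
Even so, at almost every ability and for every sufficiently small exponent, a fixed-length test certifies exactly the smallest margin that any consistent variable-length test can certify (Theorems~\ref{thm:bank-limit} and~\ref{thm:bank-perf}).

\item \emph{The choice of design criterion.}
For general smooth models, E-optimality is correct as $\epsilon\to0$ (Theorem~\ref{thm:smooth}).
At a fixed margin, Fisher information does not suffice.
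Two item banks with the same D-, A- and E-optimal information matrix can have exponents whose ratio is of order $\sqrt d$ in dimension $d$ (Section~\ref{sec:examples}).
\end{enumerate}

\subsection{Literature review}

\paragraph{Computerized adaptive testing.}
Information-based item selection for several abilities goes back to \citet{segall1996}, and \citet{mulder2009} compare the classical criteria.
Asymptotic normality and efficiency are studied by \citet{chang2009} in one dimension and by \citet{lizhao2025} and \citet{lee2026} in several.
These results concern errors of order $T^{-1/2}$.
The closest work on exponentially small failure probabilities is that of \citet{kim2025}.

\paragraph{Fixed-budget identification.}
\citet{glynn2004} compute the exponent of a static allocation.
In best-arm identification, the best static exponent cannot in general be attained at all instances \citep{degenne2023,goldberger2026}, and tracking the optimal allocation can even force a zero exponent \citep{liwan2026}.
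\citet{wang2023} give large-deviation bounds for adaptive sampling, and \citet{hayashi2009} solves the case of two simple hypotheses.
Theorem~\ref{thm:gen-limit} adapts the one-stage bound of \citet{komiyama2022} to general losses; the new assertion in \eqref{eq:main} is that it is attained.
Our sequential limits follow the change-of-measure approach to problems with several correct answers \citep{degenne2019}.

\paragraph{Large deviations of estimators.}
For independent observations, the exponent of a consistent estimator obeys the bound of \citet{bahadur1960}, which can be attained in exponential families \citep{kester1986}.
Theorems~\ref{thm:bank-limit} and~\ref{thm:bank-perf} are counterparts in which the design must also be learned.
\citet{merhav2018} studies exponential moments of the estimation error, and \citet{vanparys2026} optimizes the failure exponent of a stochastic subgradient method.

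\paragraph{Online learning.}
Our algorithm combines three known devices: online gradient steps \citep{zinkevich2003}, cumulative tracking \citep{garivier2016}, and averaging \citep{polyak1992}.
Passing from regret to confidence statements is also an established idea \citep{abbasi2012}.
Convexity plays the role it has in approachability \citep{blackwell1956}, particularly in the versions that respond to a forecast of the opponent \citep{mannor2009,bernstein2015}.
\citet{vijayan2025} applies approachability to finitely many hypotheses, obtaining an algorithm that improves on static sampling but is not proved optimal.

\subsection{Paper organization}
Section~\ref{sec:setup} defines the models and Section~\ref{sec:algorithm} the algorithm.
Section~\ref{sec:analysis} states the performance limits and the matching guarantees.
Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} discusses what remains open.
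Complete proofs are in the appendices.

\subsection{Notation}
Errors are measured in a norm $\|\cdot\|$ on $\R^d$, with closed balls $B(\theta,r)$.
The Euclidean norm is $|\cdot|$, and $\mathrm{proj}_Z$ is Euclidean projection onto $Z$.
We write $\sigma(u)\coloneqq1/(1+e^{-u})$ and $\psi(u)\coloneqq\log\cosh(u/2)$, and we put
$\kl(p,q)\coloneqq p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$.
A \emph{design} on a set is a finitely supported probability distribution on it.

\section{Problem Setup}\label{sec:setup}

A candidate has an unknown ability $\theta$ in a compact convex set $\Theta\subset\R^d$ with nonempty interior.
At time $t$ the examiner chooses an item $X_t\in\X$ and observes $Y_t\in\{0,1\}$.
Items may be reused.

\paragraph{Random response model.}
Given the past and $X_t=x$, the answer is correct with a known probability $f(\theta,x)\in(0,1)$.
We write $\eta(\theta,x)\coloneqq\sigma^{-1}(f(\theta,x))$ for its logit.
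Each result uses one of the following models.

\begin{assumption}[General model]\label{as:general}
The set $\X$ is a compact metric space, possibly finite, and $f$ is continuous.
\end{assumption}

\begin{assumption}[Logistic model with adjustable difficulty]\label{as:free}
We have $\X=\A\times\R$, where $\A$ is compact and spans $\R^d$, and $f(\theta,(a,b))=\sigma(\ip a\theta-b)$.
\end{assumption}

\begin{assumption}[Finite logistic bank]\label{as:bank}
We have $\X=\{1,\dots,m\}$ and $f(\theta,j)=\sigma(\ip{a_j}\theta-b_j)$, where $a_1,\dots,a_m$ span $\R^d$.
\end{assumption}

\paragraph{Decision process.}
An algorithm $\pi$ consists of a query rule, an almost surely finite stopping time $\tau$, and a report.
It may use an independent random seed.
We let $\mathcal F_t$ be the $\sigma$-field generated by the seed and the first $t$ items and answers, and $\PP_\theta$ the resulting law.
The report is usually an estimate $\hat\theta_\tau$.
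In Section~\ref{sec:general} it may be any point $\hat c_\tau$ of a compact convex set $\mathcal C$ in a Euclidean space.

\paragraph{Fixed-budget (FB) setting.}
Here $\tau=T$, and we study the decay rate of $\PP_\theta(\|\hat\theta_T-\theta\|>\epsilon)$.
To handle all margins and abilities together, we take a continuous loss $\ell:\mathcal C\times\Theta\to\R$ and define
\[
R_T(\pi;\ell)\coloneqq\sup_{\theta\in\Theta}\frac1T\log\E_\theta\exp\big(T\ell(\hat c_T,\theta)\big).
\]
Roughly speaking, $R_T\le o(1)$ means that under each $\theta$, a report near $c$ has probability at most $e^{-T\ell(c,\theta)+o(T)}$.

\paragraph{Fixed-confidence (FC) setting.}
Here we require $\PP_\theta(\|\hat\theta_\tau-\theta\|>\epsilon)\le\delta$ for all $\theta\in\Theta$, and we study $\E_\theta[\tau]/\log(1/\delta)$ as $\delta\to0$.

\section{Proposed Algorithm}\label{sec:algorithm}

\subsection{The Clairvoyant Value}

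For a function $q:\X\to(0,1)$ and a design $w$ on $\X$, let
\[
D_w(q,\theta)\coloneqq\sum_x w(x)\kl\big(q(x),f(\theta,x)\big).
\]
When $q=f(\theta',\cdot)$ we write $D_w(\theta',\theta)$.
If items are asked in proportions $w$, then the frequencies $q$ occur under $\theta$ with probability about $e^{-TD_w(q,\theta)}$.
A clairvoyant who knew $q$ in advance would therefore solve
\begin{equation}\label{eq:clair}
v(q)\coloneqq\inf_{w,\;c\in\mathcal C}\ \max_{\theta\in\Theta}\big[\ell(c,\theta)-D_w(q,\theta)\big].
\end{equation}
The \emph{clairvoyant value} is $V(\ell)\coloneqq\sup_qv(q)$.
The supremum includes frequencies that fit no ability.
If $\X$ is finite and $\ell$ is convex in $c$, then \eqref{eq:clair} is a convex program.

\subsection{\alg{} Algorithm}\label{sec:foreq}

The algorithm, named for its forecast-based queries, maintains a forecast $z$ in a compact convex set $Z$ and chooses among $m$ \emph{slots}.
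At forecast $z$, slot $j$ asks an item with success probability $\sigma(\ip{a_j}{\zeta(\theta)}-b_j(z))$, where $\zeta(\theta)\in Z$.
The forecast of this probability is
\[
q_j(z)\coloneqq\sigma\big(\ip{a_j}z-b_j(z)\big).
\]
We use three configurations.
\begin{enumerate}[label=(S\arabic*)]
\item\label{S1} \emph{Any model, with items $x_1,\dots,x_m$.}
Slot $j$ asks $x_j$, the vector $a_j$ is the $j$th unit vector of $\R^m$, and $b_j=0$.
We take $\zeta(\theta)=(\eta(\theta,x_j))_{j\le m}$ and let $Z$ be a cube containing $\zeta(\Theta)$.
\item\label{S2} \emph{Adjustable difficulty.}
Fix $a_1,\dots,a_m\in\A$, not all zero, and take $Z=\Theta$ and $\zeta(\theta)=\theta$.
Slot $j$ asks the item $(a_j,b_j(z))$ with $b_j(z)=\ip{a_j}z$, so that $q_j(z)=1/2$.
\item\label{S3} \emph{Finite logistic bank.}
Take $Z=\Theta$ and $\zeta(\theta)=\theta$.
Slot $j$ asks item $j$, and $b_j(z)=b_j$.
\end{enumerate}
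A \emph{plan} assigns to each forecast $z$ a distribution $w(z)$ on the slots and a report $c(z)$.
It need not be continuous.
Put $G\coloneqq\max_j|a_j|$, let $R$ be the Euclidean diameter of $Z$, and set
\[
K\coloneqq GR,\qquad C_0\coloneqq\tfrac32K+mK^2 .
\]

\begin{algorithm}[ht]
\caption{\alg{} Algorithm}
\begin{algorithmic}[1]
\State \textbf{Input:} a configuration and a plan $(w,c)$.
\State Choose any $z_1\in Z$, and set the deficit vector $\nu_0=0\in\R^m$.
\For{$t=1,\dots,T$}
\State Ask the item of slot $J_t\in\argmax_j\{\nu_{t-1,j}+w_j(z_t)\}$ and observe $Y_t$.
\State Set $\nu_{t,j}=\nu_{t-1,j}+w_j(z_t)-\mathbf 1\{J_t=j\}$ for each $j$.
\State Set $z_{t+1}=\mathrm{proj}_Z\big(z_t+\alpha_t(Y_t-q_{J_t}(z_t))\,a_{J_t}\big)$, where $\alpha_t=R/(G\sqrt t)$.
\EndFor
\State Report $\hat c_T=\frac1T\sum_{t=1}^Tc(z_t)$.
\end{algorithmic}
\end{algorithm}

\subsection{Remark 1: The Cost of a Forecast Path}

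Define
\[
\Delta_j(z,\theta)\coloneqq\kl\Big(q_j(z),\sigma\big(\ip{a_j}{\zeta(\theta)}-b_j(z)\big)\Big),
\qquad L_\theta(z)\coloneqq\sum_jw_j(z)\Delta_j(z,\theta).
\]
Thus $L_\theta(z)$ is the exponent with which a clairvoyant who follows the plan would see the frequencies $q(z)$.
The next inequality, proved in Appendix~\ref{app:prelim}, underlies all our guarantees.

\begin{proposition}[Forecast inequality]\label{prop:key}
In each configuration, for every plan, every $\theta\in\Theta$ and every $T$,
\[
\E_\theta\exp\Big(\sum_{t=1}^TL_\theta(z_t)\Big)\le e^{C_0\sqrt T}.
\]
\end{proposition}

Each round spent at a wrong forecast therefore costs as much probability as if the data had had exactly the forecast frequencies in that round.
The inequality does not require the forecasts to be accurate or the allocation to converge.

\subsection{Remark 2: Comparison to Fisher Information Tracking}

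The \texttt{FIT-Q} algorithm of \citet{kim2025} uses a single estimate both to choose questions and to report, and it behaves like a Robbins--Monro scheme with steps of order $1/t$.
Its analysis discards an initial fraction of the budget while the estimate concentrates.
That loss is negligible only when $\epsilon\to0$.
In \alg{}, a faster forecast chooses the questions and an average is reported.
Proposition~\ref{prop:key} then counts every round, which makes exact results at a fixed margin possible.

\section{Theoretical Analysis}\label{sec:analysis}

For each model we first give a limit that applies to all algorithms and then show that \alg{} attains it.

\subsection{Optimality in General Response Models}\label{sec:general}

\begin{theorem}[Universal performance limit]\label{thm:gen-limit}
Under Assumption~\ref{as:general}, every continuous loss $\ell$ satisfies
\[
\liminf_{T\to\infty}\inf_\pi R_T(\pi;\ell)\ge V(\ell).
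\]
\end{theorem}

\begin{theorem}[Performance of \alg{} for convex losses]\label{thm:gen-perf}
Suppose in addition that $\ell(\cdot,\theta)$ is convex for each $\theta$.
Then
\[
\lim_{T\to\infty}\inf_\pi R_T(\pi;\ell)=V(\ell).
\]
If $\X$ is finite, then \alg{} in configuration~\ref{S1}, with a plan that solves \eqref{eq:clair} at $q(z)$, satisfies
$R_T\le V(\ell)+C_0/\sqrt T$ for every $T$.
\end{theorem}

\begin{proof}[Proof sketch of Theorem~\ref{thm:gen-perf}]
The plan ensures $\ell(c(z),\theta)\le V(\ell)+L_\theta(z)$ for all $z$ and $\theta$.
We sum this along the forecast path, use convexity to pass to the averaged report, and apply Proposition~\ref{prop:key}.
A compact item set is approximated by finite ones.
\end{proof}

Only the loss has to be convex.
The model need not be smooth, monotone, identifiable or log-concave, so probit, guessing and noncompensatory models are all included.
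In terms of failure probabilities, the two theorems give the following.

\begin{corollary}[Attainable failure exponents]\label{cor:tails}
Under Assumption~\ref{as:general}, let $g:\Theta\times[0,\infty)\to[0,\infty)$ be continuous, and convex in its second argument, with $g(\theta,0)=0$.
The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item Some FB algorithms with estimates in $\Theta$ satisfy
$\PP_\theta(\|\hat\theta_T-\theta\|>\epsilon)\le e^{-Tg(\theta,\epsilon)+o(T)}$, uniformly in $\theta\in\Theta$ and $\epsilon\ge0$.
\item For every $q:\X\to(0,1)$, we have
$\sup_{w,\,c\in\Theta}\min_{\theta\in\Theta}\big[D_w(q,\theta)-g(\theta,\|c-\theta\|)\big]\ge0$.
\end{enumerate}
\end{corollary}

A requirement at one margin alone corresponds to a step function $g$, which is not convex.
We now show that in logistic models this case can also be solved exactly.

\subsection{Optimality at Every Margin with Adjustable Difficulty}\label{sec:free}

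Recall $\Gamma$ and $\Gamma_w$ from \eqref{eq:Gamma}.
Since $\A$ spans $\R^d$, we have $\Gamma(\epsilon)>0$ for $\epsilon>0$.
An FB algorithm can favor one particular ability, so its limit is stated over a neighborhood.

\begin{theorem}[Universal performance limit at a fixed margin]\label{thm:log-limit}
Under Assumption~\ref{as:free}, let $\epsilon>0$ and $B(\theta_0,3\epsilon)\subset\Theta$.
Every sequence of FB algorithms satisfies
\[
\limsup_{T\to\infty}-\frac1T\log\sup_{\theta\in B(\theta_0,3\epsilon)}\PP_\theta\big(\|\hat\theta_T-\theta\|>\epsilon\big)\le\Gamma(\epsilon).
\]
Every family of FC algorithms satisfies
$\liminf_{\delta\to0}\E_{\theta_0}[\tau]/\log(1/\delta)\ge1/\Gamma(\epsilon)$.
\end{theorem}

\begin{proof}[Proof sketch of Theorem~\ref{thm:log-limit}]
We choose the competing abilities after seeing the design that the algorithm has used.
Along the direction that this design measures worst, we slide a segment of length just over $2\epsilon$ through $\theta_0$ until its endpoints are equally plausible.
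A rearrangement inequality bounds their common divergence, whatever the difficulties were.
No estimate is within $\epsilon$ of both endpoints.
\end{proof}

\begin{theorem}[Performance of \alg{} at a fixed margin]\label{thm:log-perf}
Under Assumption~\ref{as:free}, run \alg{} in configuration~\ref{S2} with a constant design $w$ and $c(z)=z$.
For all $T$, all $\epsilon>0$ and all $\theta\in\Theta$,
\begin{equation}\label{eq:finite}
\PP_\theta\big(\|\hat\theta_T-\theta\|>\epsilon\big)\le\exp\big(-T\,\Gamma_w(\epsilon)+C_0\sqrt T\big).
\end{equation}
Consequently, both limits in Theorem~\ref{thm:log-limit} are attained, uniformly over $\Theta$, by tests of deterministic length.
\end{theorem}

Thus an optimal test needs to adapt only the difficulties.
Adapting the mix of discrimination vectors or the test length does not improve the exponent.

\subsection{Optimality with a Finite Item Bank}\label{sec:bank}

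With a finite bank, some abilities are measured more precisely than others.
It is then natural to fix the confidence exponent $\gamma$ and to let the announced margin depend on the estimate.
The following class of competitors allows variable length.

\begin{definition}[Certified margin]\label{def:cert}
Let $\rho:\R^d\to[0,\infty)$ be continuous and let $\gamma>0$.
A sequence of algorithms $(\pi_T)$ \emph{certifies $\rho$ at rate $\gamma$ on $\B\subset\Theta$} if, for every $\theta\in\B$,
\begin{enumerate}[label=(\alph*)]
\item $\E_\theta[\tau]\le T$;
\item $\hat\theta_\tau\to\theta$ in $\PP_\theta$-probability as $T\to\infty$;
\item $\limsup_{T\to\infty}\frac1T\log\PP_\theta\big(\|\hat\theta_\tau-\theta\|>\rho(\hat\theta_\tau)\big)\le-\gamma$.
\end{enumerate}
\end{definition}

Under Assumption~\ref{as:bank}, the divergence $D_w$ is defined for all pairs of points of $\R^d$.
Put
\begin{equation}\label{eq:bankGamma}
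\Gamma(z,\epsilon)\coloneqq\max_w\min_{\|v\|=\epsilon}D_w(z,z+v).
\end{equation}
This function is continuous, vanishes at $\epsilon=0$, and is positive for $\epsilon>0$.
Convexity of $D_w(z,\cdot)$ gives $\Gamma(z,s\epsilon)\ge s\Gamma(z,\epsilon)$ for $s\ge1$.
Hence the equation $\Gamma(z,\epsilon)=\gamma$ has a unique solution $\epsilon=\rho_\gamma(z)$, which is continuous in $z$.
Let $w_\gamma(z)$ be the lexicographically smallest maximizer in \eqref{eq:bankGamma} at this margin.

\begin{theorem}[Universal limit on the margin]\label{thm:bank-limit}
Under Assumption~\ref{as:bank}, suppose that some sequence of algorithms certifies $\rho$ at rate $\gamma$ on $B(\theta_0,\rho_\gamma(\theta_0))\subset\Theta$.
Then $\rho(\theta_0)\ge\rho_\gamma(\theta_0)$.
\end{theorem}

\begin{theorem}[Performance of \alg{} with a finite bank]\label{thm:bank-perf}
Under Assumption~\ref{as:bank}, let the norm be semialgebraic, for example Euclidean or polyhedral.
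There is a closed set $N\subset\R^d$ of Lebesgue measure zero with the following property.
For every compact $\B\subset\Theta\setminus N$ there is $\gamma_0>0$ such that, for each $\gamma\in(0,\gamma_0]$, \alg{} in configuration~\ref{S3} with the plan $w=w_\gamma$, $c(z)=z$ satisfies
\[
\PP_\theta\big(\|\hat\theta_T-\theta\|>\rho_\gamma(\hat\theta_T)\big)\le e^{-\gamma T+C_0\sqrt T}
\qquad\text{for all }\theta\in\B\text{ and all }T.
\]
Moreover, it certifies $\rho_\gamma$ at rate $\gamma$ on $\B$.
\end{theorem}

\begin{proof}[Proof sketch of Theorem~\ref{thm:bank-perf}]
Outside a null set, the optimal designs are twice differentiable, with bounds that are uniform as $\gamma\to0$.
This follows from o-minimality.
The function $L_\theta(z)=D_{w_\gamma(z)}(z,\theta)$ then agrees with its convex envelope on a fixed neighborhood of $\theta$.
Jensen's inequality converts Proposition~\ref{prop:key} into a tail bound for $L_\theta(\hat\theta_T)$.
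\end{proof}

The two theorems give the same margin, with no remainder term.
The algorithm performs as though it had used, from the first question, the design that is optimal at its own final estimate.
Neither uniqueness of the optimal design nor forced exploration is needed.

\subsection{Small Margins in Smooth Models}\label{sec:smooth}

Define the information matrix and the \emph{E-optimal information} by
\[
I_w(\theta)\coloneqq\sum_xw(x)\frac{\nabla_\theta f(\theta,x)\nabla_\theta f(\theta,x)^\top}{f(\theta,x)(1-f(\theta,x))},
\qquad
\lambda_*(\theta)\coloneqq\sup_w\min_{\|v\|=1}v^\top I_w(\theta)v .
\]
For the Euclidean norm, $\lambda_*(\theta)$ is the largest attainable minimum eigenvalue.

\begin{theorem}[E-optimality to leading order]\label{thm:smooth}
Under Assumption~\ref{as:general}, suppose that $\nabla_\theta f$ and $\nabla^2_\theta f$ are continuous on $\Theta\times\X$.
Suppose also that the success probabilities of some finite set of items determine $\theta$.
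\begin{enumerate}[label=(\alph*)]
\item For every interior point $\theta_0$, every sequence of FB algorithms satisfies
\[
\limsup_{T\to\infty}-\frac1T\log\sup_{\theta\in B(\theta_0,2\epsilon)}\PP_\theta\big(\|\hat\theta_T-\theta\|>\epsilon\big)\le\frac{\lambda_*(\theta_0)}2\epsilon^2+o(\epsilon^2)
\]
as $\epsilon\to0$, with a remainder that does not depend on the algorithms.
\item For every $\xi>0$ there are $r>0$ and an instance of \alg{} such that, for all $\theta\in\Theta$, $\epsilon\in(0,r]$ and $T$,
\[
\PP_\theta\big(\|\hat\theta_T-\theta\|>\epsilon\big)\le\exp\Big(-T\,\frac{\lambda_*(\theta)-\xi}2\,\epsilon^2+C_0\sqrt T\Big).
\]
\end{enumerate}
\end{theorem}

For $d=1$ this is the rate of \citet{kim2025}.

\section{Examples}\label{sec:examples}

\paragraph{Fisher information does not determine the exponent.}
Take Assumption~\ref{as:free} with the Euclidean norm and $d\ge2$.
Let $U$ be uniform on the unit sphere.
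If $\A$ is the unit sphere, or the set of $d$ coordinate vectors, the exponents are respectively
\[
\Gamma^{\rm sphere}(\epsilon)=\E\,\psi(\epsilon U_1),\qquad
\Gamma^{\rm axes}(\epsilon)=\psi(\epsilon)/d .
\]
For the sphere, the minimum over $v$ is at most the average over $v$, and designs approaching the uniform law approach equality.
For the axes, taking $v$ along the least used axis gives the upper bound.
Equal weights attain it, because $\psi(u)/u^2$ decreases in $|u|$ and hence $\sum_i\psi(v_i)\ge\psi(|v|)$.

With difficulties matched to $\theta$, both uniform designs have information matrix $\mathrm{Id}/(4d)$.
This matrix is D-, A- and E-optimal in both banks, since every information matrix has trace at most $1/4$.
Yet the ratio $\Gamma^{\rm sphere}/\Gamma^{\rm axes}$ exceeds one at every margin.
As $\epsilon\to\infty$ it tends to $d\,\E|U_1|$, which is asymptotic to $\sqrt{2d/\pi}$.
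Items that mix several abilities can thus be much better than items that test one ability at a time.

\paragraph{Misspecified response curves.}
Suppose that the true conditional success probability $p_t$ is unknown and may depend on the item and the history.
Assume only that it is at least as discriminating as the logistic one, in the sense that
\[
\big(p_t-\sigma(u'_t)\big)\,u'_t\ge0,\qquad\text{where } u'_t=\ip a\theta-b\text{ and }X_t=(a,b).
\]
Then \eqref{eq:finite} still holds, as shown at the end of Appendix~\ref{app:free}.
This nonparametric class contains the logistic model, so its minimax exponent is again $\Gamma(\epsilon)$.

\section{Conclusion}\label{sec:conclusion}

For losses that are convex in the report, adaptive testing attains the clairvoyant bound in every continuous binary response model.
In logistic models the same algorithm gives exact results at a fixed margin, in every dimension.

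Three questions remain.
First, for a general non-logistic model we determine the optimal exponent at a single margin only to leading order.
Second, Theorem~\ref{thm:bank-perf} excludes a null set of abilities and gives no explicit value of $\gamma_0$.
Third, the remainder $C_0\sqrt T$ grows with the number of slots and has not been optimized, so our bounds do not by themselves establish good performance in short tests.

\appendix
\section*{Appendix}

\section{Preliminary Analysis}\label{app:prelim}

Put $p_u(y)\coloneqq e^{yu}/(1+e^u)$ for $y\in\{0,1\}$, and $k(u,u')\coloneqq\kl(\sigma(u),\sigma(u'))$.
Direct computation gives
\begin{align}
k(u,u')&=\log\frac{1+e^{u'}}{1+e^u}-\sigma(u)(u'-u)=\int_u^{u'}(u'-y)\sigma'(y)\,dy,\label{eq:k}\\
\log\frac{p_u(y)}{p_{u'}(y)}&=k(u,u')-(y-\sigma(u))(u'-u).\label{eq:llr}
\end{align}
In particular, $k(0,u')=\psi(u')$ and $k(u,u')\le(u-u')^2/8$.
The derivatives
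\[
\partial_uk=\sigma'(u)(u-u'),\qquad \partial_{u'}k=\sigma(u')-\sigma(u)
\]
are at most $|u-u'|/4$ in absolute value.
Also, $k$ is $1$-Lipschitz in $u'$.

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:key}}]
Write $\zeta=\zeta(\theta)$, $\Delta_t=(\Delta_j(z_t,\theta))_{j\le m}$ and $g_t=(Y_t-q_{J_t}(z_t))a_{J_t}$.

\paragraph{Step 1. A likelihood ratio.}
Let $u_t=\ip{a_{J_t}}{z_t}-b_{J_t}(z_t)$ and $u'_t=\ip{a_{J_t}}{\zeta}-b_{J_t}(z_t)$ be the forecast and true logits.
Both are $\mathcal F_{t-1}$-measurable, so $M_T\coloneqq\prod_{t\le T}p_{u_t}(Y_t)/p_{u'_t}(Y_t)$ has $\PP_\theta$-mean one.
By \eqref{eq:llr},
\begin{equation}\label{eq:step1}
\log M_T=\sum_{t\le T}\Delta_{t,J_t}-\sum_{t\le T}\ip{g_t}{\zeta-z_t}.
\end{equation}

\paragraph{Step 2. Bounding the linear term.}
Since $\zeta\in Z$ and $|g_t|\le G$, the update gives
\[
|z_{t+1}-\zeta|^2\le|z_t-\zeta|^2-2\alpha_t\ip{g_t}{\zeta-z_t}+\alpha_t^2G^2.
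\]
Divide by $2\alpha_t$ and sum.
As $1/\alpha_t$ increases and $|z_t-\zeta|\le R$, on every path
\begin{equation}\label{eq:step2}
\sum_{t\le T}\ip{g_t}{\zeta-z_t}\le\frac{R^2}{2\alpha_T}+\frac{G^2}2\sum_{t\le T}\alpha_t\le\frac32K\sqrt T .
\end{equation}

\paragraph{Step 3. Replacing the chosen slot by the planned design.}
The coordinates of $\nu_{t-1}+w(z_t)$ sum to one, so the largest is positive.
By induction, every coordinate of $\nu_t$ exceeds $-1$.
These coordinates sum to zero, and hence $\sum_j|\nu_{t,j}|\le2m$.

In each configuration only one of the two logits of a slot depends on $z$.
That logit is $G$-Lipschitz in $z$, and the two logits differ by at most $K$.
Since $|z_{t+1}-z_t|\le R/\sqrt t$, the bounds on $k$ give
\[
0\le\Delta_{t,j}\le K^2/8,\qquad|\Delta_{t+1,j}-\Delta_{t,j}|\le K^2/(4\sqrt t).
\]
Summation by parts and $\sum_{t\le T}t^{-1/2}\le2\sqrt T-1$ now yield
\begin{align}
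\sum_{t\le T}\big[L_\theta(z_t)-\Delta_{t,J_t}\big]
&=\sum_{t\le T}\ip{\nu_t-\nu_{t-1}}{\Delta_t}\notag\\
&=\ip{\nu_T}{\Delta_T}+\sum_{t<T}\ip{\nu_t}{\Delta_t-\Delta_{t+1}}\le mK^2\sqrt T.\label{eq:step3}
\end{align}
By \eqref{eq:step1}--\eqref{eq:step3}, $\sum_{t\le T}L_\theta(z_t)\le\log M_T+C_0\sqrt T$ on every path.
Exponentiate and take expectations.
\end{proof}

For the performance limits, we let an algorithm that has stopped continue with a fixed item.
The empirical design $\hat w_n$ of the first $n$ items is then always defined.

\begin{lemma}[Change of measure]\label{lem:change}
Let $q:\X\to(0,1)$ be Borel, and let $\QQ$ be the law of the test when item $x$ has success probability $q(x)$.
Suppose $|\eta(\theta,x)-\sigma^{-1}(q(x))|\le H$ for all $x$.
Then, on $\mathcal F_n$,
\[
\log\frac{d\PP_\theta}{d\QQ}=-nD_{\hat w_n}(q,\theta)+S_n(\theta),\qquad \E_\QQ\big[S_n(\theta)^2\big]\le nH^2 .
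\]
If $D_{\hat w_n}(q,\theta)\le\gamma$ on an event $F\in\mathcal F_n$, then for every $\omega>0$,
\[
\QQ(F)\le e^{n(\gamma+\omega)}\PP_\theta(F)+H^2/(n\omega^2).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:llr}, the identity holds with
$S_n(\theta)=\sum_{t\le n}(Y_t-q(X_t))\big(\eta(\theta,X_t)-\sigma^{-1}(q(X_t))\big)$.
This is a $\QQ$-martingale with increments bounded by $H$.
For the last claim, split $F$ according to whether $S_n(\theta)\ge-n\omega$ and use Chebyshev's inequality.
\end{proof}

\begin{lemma}[Two points chosen after the design]\label{lem:pair}
Suppose that $\eta(\cdot,x)$ is Lipschitz on $\Theta$, uniformly in $x$.
Let $\theta_0\in\Theta$, let $\B\subset\Theta$ be compact, and let $\epsilon'>\epsilon$.
Assume that for every design $w$ there are $\theta_+,\theta_-\in\B$ with
\[
\|\theta_+-\theta_-\|\ge2\epsilon',\qquad D_w(\theta_0,\theta_\pm)\le\gamma .
\]
Then for every $\gamma'>\gamma$ there is $C$ such that every algorithm satisfies, for all $n$,
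\[
\PP_{\theta_0}(\tau\le n)\le Ce^{n\gamma'}\sup_{\theta\in\B}\PP_\theta\big(\|\hat\theta_\tau-\theta\|>\epsilon\big)+C/n .
\]
\end{lemma}

\begin{proof}
Put $\omega=(\gamma'-\gamma)/2$.
Every point of $\R^d$ is at distance at least $\epsilon'$ from one of $\theta_\pm$, and $D_w(\theta_0,\cdot)$ is Lipschitz uniformly in $w$.
Hence, for a sufficiently fine finite net $\Theta'\subset\B$ that does not depend on the algorithm, the events
\[
\big\{\tau\le n,\ \|\hat\theta_\tau-\theta\|>\epsilon,\ D_{\hat w_n}(\theta_0,\theta)\le\gamma+\omega\big\},\qquad\theta\in\Theta',
\]
cover $\{\tau\le n\}$.
Apply Lemma~\ref{lem:change} with $q=f(\theta_0,\cdot)$ to each event and sum.
\end{proof}

\section{Proofs of Results in Section~\ref{sec:general} (General Models)}\label{app:general}

We first reduce to finitely many items.
Fix $\omega>0$.
By uniform continuity there are a finite set $\X'\subset\X$ and a Borel map $h:\X\to\X'$ with $|\eta(\theta,x)-\eta(\theta,h(x))|\le\omega$ for all $\theta$ and $x$.
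Let $v'$ and $V'$ be the clairvoyant quantities for $\X'$.

Restricting the designs gives $V\le V'$.
Now take $q':\X'\to(0,1)$, and let $w'$ be the image under $h$ of a design $w$ on $\X$.
Then $|D_w(q'\circ h,\theta)-D_{w'}(q',\theta)|\le\omega$, so $v(q'\circ h)\ge v'(q')-\omega$.
Therefore
\begin{equation}\label{eq:discrete}
V\le V'\le\sup_{q'}v(q'\circ h)+\omega\le V+\omega .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:gen-limit}}
By \eqref{eq:discrete}, it suffices to prove the lower bound $v(q)$ for each Borel $q$ with finitely many values.
Lemma~\ref{lem:change} applies to such a $q$, with the same $H$ for all $\theta$.
Given $\omega>0$, uniform continuity of $\ell$ and $\eta$ provides a finite $\Theta'\subset\Theta$ such that
\[
\max_{\theta\in\Theta'}\big[\ell(c,\theta)-D_w(q,\theta)\big]\ge v(q)-\omega\qquad\text{for all }w,c.
\]
For every algorithm, Lemma~\ref{lem:change} and Jensen's inequality give
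\begin{align*}
\sum_{\theta\in\Theta'}\E_\theta\, e^{T\ell(\hat c_T,\theta)}
&=\E_\QQ\sum_{\theta\in\Theta'}\exp\Big(T\big[\ell(\hat c_T,\theta)-D_{\hat w_T}(q,\theta)\big]+S_T(\theta)\Big)\\
&\ge\E_\QQ\exp\Big(T(v(q)-\omega)-\sum_{\theta\in\Theta'}|S_T(\theta)|\Big)\\
&\ge\exp\big(T(v(q)-\omega)-|\Theta'|H\sqrt T\big).
\end{align*}
The left side is at most $|\Theta'|e^{TR_T}$.
Let $T\to\infty$ and then $\omega\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:gen-perf}}
Let $\X$ be finite.
The infimum in \eqref{eq:clair} is attained by compactness, so the plan exists.
In configuration~\ref{S1} we have $L_\theta(z)=D_{w(z)}(q(z),\theta)$, and hence $\ell(c(z),\theta)\le V+L_\theta(z)$ for all $z$ and $\theta$.
By convexity,
\[
T\ell(\hat c_T,\theta)\le\sum_{t\le T}\ell(c(z_t),\theta)\le TV+\sum_{t\le T}L_\theta(z_t).
\]
Proposition~\ref{prop:key} gives $R_T\le V+C_0/\sqrt T$.

For compact $\X$, run this algorithm on $\X'$.
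By \eqref{eq:discrete}, $\limsup_T\inf_\pi R_T\le V+\omega$ for every $\omega>0$.
Theorem~\ref{thm:gen-limit} gives the reverse inequality. \qed

\subsection{Proof of Corollary~\ref{cor:tails}}
The function $g(\theta,\cdot)$ is convex and minimal at zero, so it is nondecreasing.
Hence $\ell(c,\theta)=g(\theta,\|c-\theta\|)$ is convex in $c\in\Theta$.
Condition (b) says that $V(\ell)\le0$.
It implies (a) by Theorem~\ref{thm:gen-perf} and Markov's inequality.

Conversely, assume (a) and let $s\ge0$.
If $g(\theta,\cdot)$ is not identically zero, apply (a) at the largest $\epsilon$ with $g(\theta,\epsilon)=s$.
This gives $\PP_\theta(\ell(\hat\theta_T,\theta)>s)\le e^{-Ts+o(T)}$, uniformly in $\theta$ and $s$.
The same bound is trivial if $g(\theta,\cdot)\equiv0$.
Therefore
\[
\E_\theta\, e^{T\ell(\hat\theta_T,\theta)}=1+\int_0^{\max\ell}Te^{Ts}\,\PP_\theta\big(\ell(\hat\theta_T,\theta)>s\big)\,ds\le e^{o(T)},
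\]
and Theorem~\ref{thm:gen-limit} gives $V(\ell)\le0$. \qed

\section{Proofs of Results in Section~\ref{sec:free} (Adjustable Difficulty)}\label{app:free}

\begin{lemma}\label{lem:tent}
For all $u,h\in\R$ and $s\in[0,1]$,
\[
(1-s)\,k(u,u+2sh)+s\,k\big(u,u-2(1-s)h\big)\le\psi(h).
\]
\end{lemma}

\begin{proof}
The statement is unchanged when $(h,s)$ is replaced by $(-h,1-s)$.
It is trivial if $h=0$ or $s\in\{0,1\}$.
So let $h>0$ and $0<s<1$.
By \eqref{eq:k}, the left side equals $\int\Lambda(y)\sigma'(y)\,dy$, where $\Lambda$ is a tent function with base of length $2h$ and height $2s(1-s)h\le h/2$.

Let $\Lambda_0(y)=(h-|y|)_+/2$ be the tent for $u=0$ and $s=1/2$.
For each $t>0$, the set $\{\Lambda>t\}$ is an interval no longer than the centered interval $\{\Lambda_0>t\}$.
Since $\sigma'$ is positive, even and decreasing on $[0,\infty)$, its integral over the first interval is at most its integral over the second.
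Integrating over $t$ gives $\int\Lambda\sigma'\le\int\Lambda_0\sigma'=\psi(h)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:log-limit}}

\paragraph{Step 1. Finding two competing abilities.}
Fix $\epsilon'\in(\epsilon,3\epsilon/2]$ and a design $w$ on $\A\times\R$.
Applying \eqref{eq:Gamma} to its marginal on $\A$, we find $v$ with $\|v\|=\epsilon'$ and $\sum_{a,b}w(a,b)\psi(\ip av)\le\Gamma(\epsilon')$.

Put $\varphi(r)=D_w(\theta_0,\theta_0+rv)$.
The continuous function $s\mapsto\varphi(2s)-\varphi(2s-2)$ is nonpositive at $0$ and nonnegative at $1$, so it vanishes at some $s\in[0,1]$.
Apply Lemma~\ref{lem:tent} to each item with this $s$, with $u=\ip a{\theta_0}-b$ and $h=\ip av$.
We obtain
\[
\varphi(2s)=\varphi(2s-2)=(1-s)\varphi(2s)+s\varphi(2s-2)\le\Gamma(\epsilon').
\]
The points $\theta_0+2sv$ and $\theta_0+(2s-2)v$ lie in $B(\theta_0,3\epsilon)$ and are $2\epsilon'$ apart.
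The logits are uniformly Lipschitz because $\A$ is bounded.
Thus Lemma~\ref{lem:pair} applies with $\gamma=\Gamma(\epsilon')$.
Since $\psi$ is Lipschitz, $\Gamma$ is continuous.
Letting $\epsilon'$ approach $\epsilon$, we obtain the conclusion of that lemma for every $\gamma'>\Gamma(\epsilon)$.

\paragraph{Step 2. Taking limits.}
In the FB setting take $n=\tau=T$.
The largest failure probability on the ball is then at least $e^{-T\gamma'}/(2C)$ for large $T$.

In the FC setting take $\gamma''>\gamma'$ and $n=\lfloor\log(1/\delta)/\gamma''\rfloor$.
Then $\PP_{\theta_0}(\tau\le n)\le C\delta^{1-\gamma'/\gamma''}+C/n\to0$, so $\E_{\theta_0}[\tau]\ge(1-o(1))n$.
Let $\gamma'$ and $\gamma''$ decrease to $\Gamma(\epsilon)$. \qed

\subsection{Proof of Theorem~\ref{thm:log-perf}}
In configuration~\ref{S2}, $L_\theta(z)=\sum_jw_j\psi(\ip{a_j}{\theta-z})$.
This function is convex, and it is nondecreasing along rays from $\theta$.
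On the failure event,
\[
\frac1T\sum_{t\le T}L_\theta(z_t)\ge L_\theta(\hat\theta_T)\ge\Gamma_w(\epsilon).
\]
Proposition~\ref{prop:key} and Markov's inequality give \eqref{eq:finite}.

Choose designs $w^{(i)}$ with $\Gamma_{w^{(i)}}(\epsilon)\to\Gamma(\epsilon)$, and let $i$ grow with $T$ so slowly that $C_0=o(\sqrt T)$.
The failure probability is then at most $e^{-T\Gamma(\epsilon)+o(T)}$, uniformly on $\Theta$.
This bound falls below $\delta$ at a deterministic length $(1+o(1))\log(1/\delta)/\Gamma(\epsilon)$. \qed

\paragraph{Misspecified curves.}
Under the condition in Section~\ref{sec:examples}, put $s_t=\sigma(u'_t)$.
The $t$th factor of $M_T$ has conditional mean
\[
\frac{p_t}{2s_t}+\frac{1-p_t}{2(1-s_t)}=1-\frac{(p_t-s_t)(2s_t-1)}{2s_t(1-s_t)}\le1 .
\]
So $\E[M_T]\le1$.
The other steps in the proof of \eqref{eq:finite} hold on every path.

\section{Proofs of Results in Section~\ref{sec:bank} (Finite Banks)}\label{app:bank}

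\subsection{Proof of Theorem~\ref{thm:bank-limit}}
Suppose $\rho(\theta_0)<\epsilon<\rho_\gamma(\theta_0)$.
Then $\gamma_1\coloneqq\Gamma(\theta_0,\epsilon)<\gamma$.
Choose $\omega>0$ with $(1+\omega)(\gamma_1+2\omega)<\gamma$.
Let $\Theta'$ be a finite net of the sphere $\|\theta-\theta_0\|=\epsilon$, so fine that $\min_{\theta\in\Theta'}D_w(\theta_0,\theta)\le\gamma_1+\omega$ for every $w$.
Put $n=\lceil(1+\omega)T\rceil$ and
\[
F=\big\{\tau\le n,\ \|\hat\theta_\tau-\theta_0\|+\rho(\hat\theta_\tau)<\epsilon\big\}.
\]
Conditions (a) and (b) of Definition~\ref{def:cert}, Markov's inequality and continuity of $\rho$ give $\liminf_T\PP_{\theta_0}(F)\ge\omega/(1+\omega)$.

On $F$, every $\theta\in\Theta'$ satisfies $\|\hat\theta_\tau-\theta\|>\rho(\hat\theta_\tau)$.
Cover $F$ by the events $F\cap\{D_{\hat w_n}(\theta_0,\theta)\le\gamma_1+\omega\}$ for $\theta\in\Theta'$.
Lemma~\ref{lem:change} and condition (c) give
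\[
\PP_{\theta_0}(F)\le|\Theta'|\,e^{n(\gamma_1+2\omega)-\gamma T+o(T)}+O(1/n)\to0,
\]
a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:bank-perf}}

Call a set or function \emph{definable} if it is described by a first-order formula in real constants, $+$, $\times$, $<$ and $\exp$.
These sets form an o-minimal structure \citep{wilkie1996}.
We use three standard consequences \citep[Chapters 3, 4 and 7]{dries1998}.
\begin{enumerate}[label=(\roman*)]
\item A definable function on $(0,\gamma_1)$ has a limit in $[-\infty,\infty]$ at $0$.
\item A definable subset of $\R^d$ with empty interior is nowhere dense and has measure zero.
\item For a definable function on $\R^d\times(0,1)$, every open box in $\R^d$ contains an open box $U$ such that the function is $C^2$ on $U\times(0,\gamma_1)$ for some $\gamma_1>0$.
\end{enumerate}
Statement (iii) follows from $C^2$ cell decomposition, by taking the lowest band above an open cell of the base.

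\begin{lemma}\label{lem:tame}
Let $g:\R^d\times(0,1)\to\R$ be bounded and definable.
Call $z_0$ \emph{regular} if there are a neighborhood $U$ of $z_0$ and $\gamma_1>0$ such that $g$ is $C^2$ on $U\times(0,\gamma_1)$, with bounded first and second derivatives in $z$.
Then the nonregular points form a closed set of measure zero.
\end{lemma}

\begin{proof}
The nonregular set is closed and definable.
By (ii), it suffices to find a regular point in every open box.
We first prove the following claim.
If $h$ is bounded, definable and $C^1$ on $U\times(0,\gamma_1)$, then $\partial_{z_i}h$ is bounded on $U'\times(0,\gamma_2)$ for some open box $U'\subset U$ and some $\gamma_2>0$.

By (i), $\partial_{z_i}h(z,\gamma)$ has a limit as $\gamma\downarrow0$ for each $z\in U$.
The sets where this limit is $+\infty$, $-\infty$ or finite are definable.
By (ii), one of them contains a closed box $U_1$ with nonempty interior.

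Suppose the limit is $+\infty$ on $U_1$.
The closed sets
\[
\{z\in U_1:\partial_{z_i}h(z,\gamma)\ge0\text{ for all }\gamma<\gamma_1/n\},\qquad n\ge1,
\]
cover $U_1$, so one of them contains a box by Baire's theorem.
By Fatou's lemma, the increment of $h(\cdot,\gamma)$ along a segment of that box in direction $i$ tends to infinity.
This contradicts the boundedness of $h$.
The limit $-\infty$ is excluded in the same way.

So the limit is finite on $U_1$.
Now apply Baire's theorem to the closed sets $\{z\in U_1:|\partial_{z_i}h(z,\gamma)|\le n\text{ for all }\gamma<\gamma_1/n\}$.
This proves the claim.

Start from a box given by (iii).
Apply the claim to $g$ in each direction, and then to each first derivative of $g$ in each direction, shrinking the box every time.
Every point of the final box is regular.
\end{proof}

The map $(z,\gamma)\mapsto w_\gamma(z)$ is bounded and definable.
Let $N$ be the union of the nonregular sets of its $m$ coordinates, and fix a compact $\B\subset\Theta\setminus N$.
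All constants below are independent of $\theta\in\B$ and of $\gamma$.
Recall that $L_\theta(z)=D_{w_\gamma(z)}(z,\theta)$.

\paragraph{Step 1. A global quadratic lower bound.}
Let $\gamma<1$ and put $\Sigma_w=\sum_jw_ja_ja_j^\top$.
The margins $\rho_\gamma(z)\le\rho_1(z)$ are bounded on $\Theta$.
Fix a ball $W$ that contains $\Theta-\Theta$ and $B(0,\max_\Theta\rho_1)$.
By \eqref{eq:k}, there are $c_1,c_2>0$ such that
\[
c_1\,v^\top\Sigma_wv\le D_w(z,z+v)\le c_2\,v^\top\Sigma_wv\qquad(z\in\Theta,\ v\in W).
\]
The design $w_\gamma(z)$ does at least as well in \eqref{eq:bankGamma} as the uniform design $\bar w$.
Hence
\[
\min_{\|v\|=1}v^\top\Sigma_{w_\gamma(z)}v\ge\frac{c_1}{c_2}\min_{\|v\|=1}v^\top\Sigma_{\bar w}v>0.
\]
So there is $\kappa>0$ with
\begin{equation}\label{eq:elliptic}
L_\theta(z)\ge\kappa|z-\theta|^2\quad\text{and}\quad I_{w_\gamma(z)}(z)\succeq\kappa\,\mathrm{Id}\qquad(z\in\Theta).
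\end{equation}

\paragraph{Step 2. Local convexity.}
By Lemma~\ref{lem:tame} and compactness, there is $\gamma_1\in(0,1)$ such that the maps $w_\gamma$ with $\gamma\le\gamma_1$ are $C^2$ on a fixed neighborhood of $\B$, with uniformly bounded first and second derivatives.
With $u_j=\ip{a_j}z-b_j$, we have $\Delta_j=O(|z-\theta|^2)$ and
\[
\nabla_z\Delta_j=\sigma'(u_j)\ip{a_j}{z-\theta}\,a_j,\qquad
\nabla_z^2\Delta_j=\sigma'(u_j)\,a_ja_j^\top+O(|z-\theta|).
\]
The product rule gives $\nabla^2L_\theta(z)=I_{w_\gamma(z)}(z)+O(|z-\theta|)$.
By \eqref{eq:elliptic}, there are $r,C>0$ such that, for $z\in\Theta$ with $|z-\theta|\le r$,
\[
\nabla^2L_\theta(z)\succeq0,\qquad L_\theta(z)\le C|z-\theta|^2,\qquad|\nabla L_\theta(z)|\le C|z-\theta|.
\]

\paragraph{Step 3. Tangent planes are global minorants.}
Choose $r_1\in(0,r]$ with $Cr_1^2+Cr_1R\le\kappa r^2$.
For $y\in\Theta$ with $|y-\theta|\le r_1$, we claim that
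\begin{equation}\label{eq:tangent}
L_\theta(z)\ge L_\theta(y)+\ip{\nabla L_\theta(y)}{z-y}\qquad\text{for all }z\in\Theta.
\end{equation}
If $|z-\theta|\le r$, this follows from Step 2.
Otherwise the right side is at most $\kappa r^2$, and \eqref{eq:elliptic} applies.

\paragraph{Step 4. Bounding the failure probability.}
Let $\gamma\le\gamma_0\coloneqq\min\{\gamma_1,\kappa r_1^2\}$.
By \eqref{eq:elliptic} and Jensen's inequality,
\begin{equation}\label{eq:consistent}
\kappa|\hat\theta_T-\theta|^2\le\frac1T\sum_{t\le T}L_\theta(z_t).
\end{equation}
Suppose the right side is at most $\gamma$.
Then $|\hat\theta_T-\theta|\le r_1$.
Averaging \eqref{eq:tangent} over $z=z_t$ with $y=\hat\theta_T$ gives $L_\theta(\hat\theta_T)\le\gamma$.

If $\|\hat\theta_T-\theta\|=s\rho_\gamma(\hat\theta_T)$ with $s>1$, then convexity of $D_w(\hat\theta_T,\cdot)$ and the definition of $w_\gamma$ would give $L_\theta(\hat\theta_T)\ge s\gamma>\gamma$.
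Hence failure requires $\sum_{t\le T}L_\theta(z_t)>\gamma T$.
By Proposition~\ref{prop:key}, this has probability at most $e^{-\gamma T+C_0\sqrt T}$.
The same proposition and \eqref{eq:consistent} show that $\hat\theta_T\to\theta$ in probability, so all three conditions of Definition~\ref{def:cert} hold. \qed

\section{Proof of Theorem~\ref{thm:smooth} (Smooth Models)}\label{app:smooth}

Differentiating $D_w(q,\cdot)$ twice gives
\begin{equation}\label{eq:hessian}
\nabla^2_\theta D_w(q,\theta)=I_w(\theta)+\sum_xw(x)\big(f(\theta,x)-q(x)\big)\nabla^2_\theta\eta(\theta,x).
\end{equation}
The matrices $I_w(\theta)$ are bounded and continuous in $\theta$, uniformly in $w$.
In particular, $\lambda_*$ is continuous.

\paragraph{Step 1. The performance limit.}
By \eqref{eq:hessian} and Taylor's theorem, $D_w(\theta_0,\theta_0+v)=\frac12v^\top I_w(\theta_0)v+o(\|v\|^2)$, uniformly in $w$.
Given $w$, choose $v$ with $\|v\|=1$ and $v^\top I_w(\theta_0)v\le\lambda_*(\theta_0)$.
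For small $\epsilon$, apply Lemma~\ref{lem:pair} with $\epsilon'=\epsilon+\epsilon^2$, $\theta_\pm=\theta_0\pm\epsilon'v$ and $n=\tau=T$.
This proves (a).

\paragraph{Step 2. A clairvoyant rule.}
We choose a finite set $\X'$ that determines $\theta$, and a number $\beta>0$, with the following property.
Each $\theta$ has a design $w^\theta$ on $\X'$ whose weights are all at least $\beta$ and which satisfies
\[
v^\top I_{w^\theta}(\theta)v\ge(\lambda_*(\theta)-\xi/2)\|v\|^2\qquad\text{for all }v.
\]
To obtain it, move a nearly optimal design to a fine net of $\X$ that contains the identifying items, and mix in a small fixed share of the uniform design.

Given $q:\X'\to(0,1)$, let $\theta_q$ minimize $\max_{x\in\X'}|q(x)-f(\cdot,x)|$ over $\Theta$.
Put $w=w^{\theta_q}$, and let $c$ minimize $D_w(q,\cdot)$ over $\Theta$.
We claim that there is $\gamma_0>0$, independent of $q$ and $\theta$, such that
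\begin{equation}\label{eq:local}
D_w(q,\theta)\le\gamma_0\quad\Longrightarrow\quad D_w(q,\theta)\ge\tfrac12(\lambda_*(\theta)-\xi)\|c-\theta\|^2 .
\end{equation}

Suppose $D_w(q,\theta)\le\gamma_0$.
By Pinsker's inequality and the choices of $c$ and $\theta_q$, the functions $f(\theta,\cdot)$, $f(c,\cdot)$ and $f(\theta_q,\cdot)$ are all within $\sqrt{\gamma_0/(2\beta)}$ of $q$ on $\X'$.
The map $\theta\mapsto f(\theta,\cdot)|_{\X'}$ is continuous and injective on a compact set, so its inverse is uniformly continuous.
Thus $\theta$, $c$ and $\theta_q$ are uniformly close when $\gamma_0$ is small.
By \eqref{eq:hessian} and continuity of $\lambda_*$, for small $\gamma_0$ we have
\[
v^\top\nabla^2_\theta D_w(q,\theta')\,v\ge(\lambda_*(\theta)-\xi)\|v\|^2
\]
for all $v$ and all $\theta'$ on the segment from $c$ to $\theta$.
Also $D_w(q,c)\ge0$, and $\ip{\nabla_\theta D_w(q,c)}{\theta-c}\ge0$ by optimality of $c$ on the convex set $\Theta$.
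Taylor's theorem now gives \eqref{eq:local}.

\paragraph{Step 3. A convex loss.}
Let $H_r(s)=s^2/2$ for $0\le s\le r$, and $H_r(s)=rs-r^2/2$ for $s>r$.
The loss
\[
\ell(c,\theta)=(\lambda_*(\theta)-\xi)_+\,H_r(\|c-\theta\|)
\]
is continuous, and convex in $c$.
Choose $r$ so small that $\ell\le\gamma_0$ on $\Theta\times\Theta$.
Since $H_r(s)\le s^2/2$, \eqref{eq:local} shows that the rule of Step 2 satisfies $\ell(c,\theta)\le D_w(q,\theta)$ for every $\theta$.
So $V(\ell)\le0$ for the bank $\X'$.
Theorem~\ref{thm:gen-perf} and Markov's inequality give (b). \qed

\end{document}
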